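# Exact Sample and Regret Bounds for Clustered UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether Clustered UCB needs its clusters, or whether well-chosen confidence widths can do the same job with a single point of reference. We answer this exactly for $K$ Gaussian arms whose standard deviations are known to lie in $[1-\eta,1]$. With clusters of size $\ell\ge\log K$ and the best possible rounds and widths, finding an $\varepsilon$-good arm with probability $1-\delta$ takes

$$(2+o(1))\,\frac{K}{\varepsilon^2}\Big(\sqrt{\log(1/\delta)}+\eta\sqrt{\log \ell}\Big)^2$$

pulls, as $\delta\to0$ with $\log(1/\delta)=o(\log\ell)$. So when the noise level is known, plain elimination against the empirical leader does not have to pay its usual $\log K$ factor. It is then optimal among all algorithms, leading constant included. In general, clustering gains a factor $(1+x)^2$, where $x$ is the limit of $\eta\sqrt{\log K/\log(1/\delta)}$. We also obtain the exact best-tuned regret when all sub-optimal arms have the same mean.

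## 1 Introduction

In this paper, we study elimination algorithms for the stochastic multi-armed bandit problem. Such an algorithm pulls its surviving arms equally often. After each round it deletes the arms whose estimated means trail the leader by more than a width fixed in advance. Narrow widths save pulls, but they put the optimal arm $a^*$ at risk.

The paper *Improved Regret Bounds with Clustered UCB*, cited below as [ClusUCB], proposes to control this risk by clustering. It splits the arms at random into $p$ clusters, compares each arm with the leader of its own cluster, and compares clusters through their leaders. Factors $\rho_a$ and $\rho_s$ shrink the two widths from round to round. Remark 16 of that paper reports that, for one rapidly shrinking $\rho_a$, the optimal arm is usually lost when $p=1$, while $p=4$ and $p=10$ work well.

That comparison uses the same widths for every $p$. *If the widths are optimized separately for each $p$, does clustering still help, and by how much?*

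### Related work

Elimination against the leader goes back to Paulson (1964). It underlies the procedure of Kim and Nelson (2001), Successive Elimination (Even-Dar et al. (2006)) and UCB-Improved (Auer and Ortner (2010)). The known guarantees for selecting an arm in this way cost at least order $K\log(K/\delta)/\varepsilon^2$ pulls. Zhong and Hong (2022) show that the $K\log K$ growth is real for classical procedures of this kind.

Algorithms that avoid the $\log K$ use other rules. Median Elimination (Even-Dar et al. (2006)) deletes by rank, and Zhong and Hong (2022) use a knockout tournament. Li et al. (2023) describe these as the only two types then proved to have linear cost. They add a greedy procedure, which they analyze through independent boundary-crossing times, as we do in Appendix A.3. Frazier (2014) avoids the union bound by thresholding a posterior probability.

The best earlier constant is due to Hassidim et al. (2020). For small $\delta\ge1/K$, their rank-based algorithm approaches $2K\log(1/\delta)/\varepsilon^2$ in our normalization. Their budget is deterministic and their rewards are sub-Gaussian, whereas we count expected pulls. *To our knowledge, no rule that only compares with the leader at preset widths was known to have even linear cost.*

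Doubly logarithmic costs from two-stage screening appear in Agarwal et al. (2017) and Assadi and Wang (2020), and our way of combining clusters is this standard device. The original goal of [ClusUCB], improving on MOSS and UCB-Improved together, has since been addressed with an index policy (Lattimore (2018)).

### Contribution

Two observations drive the results.

- **The leader's luck is predictable.** Among $\ell$ equal arms with standard deviation $\sigma$, the leader after $n$ pulls is about $\sigma\sqrt{2\log\ell/n}$ above the common mean. Its fluctuations are much smaller than those of one arm. A width that cancels this offset turns the leader into an almost noiseless reference.
- **Uncertain noise leaves a residue.** The width must allow for $\sigma=1$, while the leader may only supply $\sigma=1-\eta$. The residue is $\eta\sqrt{2\log\ell/n}$, and smaller clusters reduce it.

Our contributions are the following.

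1. We determine the optimal cost for every cluster size $\ell\ge\log K$, with its leading constant (Theorem 1). The lower bound allows arbitrary widths and any number of rounds.
2. We give an explicit one-cluster schedule that is optimal among all algorithms when the noise is known, even at fixed $\delta$ (Corollary 1).
3. We find the exact gain from clustering and an optimal number of clusters (Theorem 2).
4. We find the exact best-tuned regret in the critical case of [ClusUCB] (Theorem 3).

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the main results, Section 5 treats regret, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

Arm $i$ gives independent $\mathcal N(r_i,\sigma_i^2)$ rewards, and different arms are independent. The means are arbitrary, and $r^*=\max_i r_i$. The learner knows only that $1-\eta\le\sigma_i\le1$, where $\eta\in[0,1/3]$. We write $\hat r_i(n)$ for the average of the first $n$ rewards of arm $i$, whether or not the algorithm draws them.

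Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. An algorithm is *safe* if, on every instance, it stops and returns an arm with $r_i>r^*-\varepsilon$ with probability at least $1-\delta$. Its *cost* is the supremum over instances of its expected number of pulls. Put

$$\Lambda=\log K,\qquad D=\log(1/\delta),\qquad n^*(\ell)=\frac{2}{\varepsilon^2}\Big(\sqrt D+\eta\sqrt{\log\ell}\Big)^2 .$$

In the instance $\mathrm{Null}(\sigma)$, all arms are $\mathcal N(0,\sigma^2)$. The instance $\mathrm{Crit}(\sigma)$ is the same, except that $a^*$ has mean $\varepsilon$. The standard normal upper tail is denoted by $\bar\Phi$.

All limits are as $K\to\infty$, and $y\sim z$ means $y/z\to1$. The other parameters may depend on $K$ in any way that meets the stated hypotheses. Proofs by cases are applied along subsequences.

## 3 Clustered UCB with a free schedule

### Algorithm

A *schedule* consists of positive integers $n_1<n_2<\cdots$, called round times, together with arm widths $w_m\in[0,\infty]$ and cluster widths $w'_m\in[0,\infty]$.

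**Algorithm 1: ClusUCB($p$, schedule)**

1. Split the arms uniformly at random into $p$ clusters of size $\ell=\lfloor K/p\rfloor$ or $\ell+1$.
2. For $m=1,2,\dots$:
   - Pull the surviving arms in rotation until each has $n_m$ pulls.
   - **Arm elimination:** delete each arm whose $\hat r_i(n_m)$ is more than $w_m$ below that of the best survivor in its cluster.
   - **Cluster elimination:** delete each cluster whose best survivor is more than $w'_m$ below the best survivor overall.
   - **Stopping condition:** if one arm is left, return it.

Every choice of the parameters $\rho_a,\rho_s,\psi_m$ of [ClusUCB] gives a schedule. Let $N_p$ be the infimum of the cost over safe schedules with $p$ clusters. Let $N_{\rm all}$ be the infimum over all safe algorithms.

Our upper bounds use the following schedule for one cluster.

**Subroutine: Taper($K,\varepsilon,\delta,\eta$)**

1. Set $\beta=\delta/\Lambda^8$, $A=\sqrt{2\log(K/\beta)}$ and $B=2\sqrt{2\log(1/\beta)}$.
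2. Set $s=\lceil 1/(\varepsilon^2\Lambda)\rceil$, $n_m=ms$, $M=\lceil (A+B)^2/(\varepsilon^2s)\rceil$ and $\bar n=n_M$.
3. With $n^*=n^*(K)$, set $\varepsilon'=(A-B)/\sqrt{\bar n}$, $\kappa=\sqrt{(D+1/\Lambda)/(2n^*)}$ and $c=\kappa n^*$.
4. Set $w_m=0$ for $m\ge M$. For $m<M$, set
$$w_m=\frac{A}{\sqrt{n_m}}-\varepsilon'+\kappa+\frac{c}{n_m}.$$

When $\eta=0$, the leading form of the width after $n$ pulls is

$$\sqrt{\frac{2\log K}{n}}+\frac{\log(1/\delta)}{\varepsilon n}-\frac\varepsilon2 .$$

The first term cancels the leader's luck. The other two form the boundary of a one-sided sequential probability ratio test.

## 4 Main results

**Theorem 1.** *Suppose that $\delta\to0$, $\ell=\lfloor K/p\rfloor\ge\log K$ and $D=o(\log\ell)$. Then*

$$N_p\sim Kn^*(\ell)=\frac{2K}{\varepsilon^2}\Big(\sqrt{\log(1/\delta)}+\eta\sqrt{\log\ell}\Big)^2 .$$

**Theorem 2.** *Suppose that $\delta\to0$ and $D=o(\log K)$.*

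*(a) If $\eta\sqrt{\log K/D}\to x\in[0,\infty]$, then*
$$\frac{N_1}{\min_pN_p}\to(1+x)^2 .$$
*If $x<\infty$, then also $\min_pN_p\sim N_{\rm all}$.*

*(b) If $\varepsilon$ is fixed and $D=o(\log\log K)$, then*
$$\min_pN_p\sim\frac{2K}{\varepsilon^2}\Big(\sqrt{\log(1/\delta)}+\eta\sqrt{\log\log K}\Big)^2,$$
*and $p=\lfloor K/\lceil\log K\rceil\rfloor$ attains this.*

*Proof.* Both theorems are proved in **Appendix D**. □

**Remark 1.** *Clustering gains nothing when the noise level is known to relative accuracy $o(\sqrt{D/\log K})$. It gains an unbounded factor under any fixed uncertainty, however small. In that case part (b) says that it replaces $\log K$ by $\log\log K$, and that no tuning does better.*

**Remark 2.** *Theorem 1 is not confined to Gaussian rewards. Enlarge the class to all laws with $\sigma_i\in[1-\eta,1]$ and third absolute central moment at most a constant $C_0\ge2$, and break ties in the last round arbitrarily. The theorem still holds if $\varepsilon\to0$ fast enough in terms of $K$. This is proved in **Appendix E**.*

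**Remark 3.** *The proofs rest on three propositions. The first gives the upper bound inside one cluster. The second shows that a safe schedule cannot delete many arms early. The third rules out very small clusters.*

**Proposition 1.** *If $D=o(\log K)$, then Taper is safe for large $K$, and its cost is at most $(1+o(1))Kn^*(K)+O(K/\varepsilon)$.*

The proof is in **Appendix A**. It does not need $\delta\to0$, which gives the following corollary, proved in **Appendix D**.

**Corollary 1.** *If $D=o(\log K)$, $\eta^2\log K=o(D)$ and $\varepsilon=o(D)$, then $N_1\sim N_{\rm all}\sim2KD/\varepsilon^2$. This includes known noise with any fixed $\delta$ and $\varepsilon\to0$.*

**Proposition 2.** *Suppose that $\delta\to0$ and $D=o(\log\ell)$, and fix $\gamma\in(0,1)$. Consider a schedule that deletes $a^*$ with probability at most $\delta$ on both $\mathrm{Crit}(1)$ and $\mathrm{Crit}(1-\eta)$. On one of these instances, with probability tending to 1, at least $(1-\gamma)K$ arms survive all rounds with $n_m\le(1-\gamma)^2n^*(\ell)$.*

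The proof is in **Appendix B**.

**Proposition 3.** *If $\ell\le\log K$, then $N_p\ge(1-o(1))\,p\,\eta^2\Lambda/(8\log^2\Lambda)$.*

The proof is in **Appendix C**.

## 5 Regret in the critical case

The case emphasized in [ClusUCB] has large $K$ and $r_1=\dots=r_{K-1}=r^*-\varepsilon$. Run Algorithm 1 for $T$ pulls, playing the returned arm once it stops. The expected regret is $\varepsilon$ times the expected number of sub-optimal pulls.

Let $R_p$ be the infimum over schedules of the worst expected regret among such instances with $\sigma_i\in[1-\eta,1]$. The schedule may depend on both $T$ and $\varepsilon$.

**Theorem 3.** *Put $\delta=K/(T\varepsilon^2)$. Assume the hypotheses of Theorem 1 and that $Kn^*(\ell)=o(T)$. Then*

$$R_p\sim\frac{2K}{\varepsilon}\Big(\sqrt{\log(T\varepsilon^2/K)}+\eta\sqrt{\log\ell}\Big)^2 .$$

*Proof.* See **Appendix E**. □

**Remark 4.** *For $p=1$ and fixed $\eta>0$, this has the order $(K/\varepsilon)\log(T\varepsilon^2)$ of the UCB-Improved bound. For $\eta=0$, it has the order $(K/\varepsilon)\log(T\varepsilon^2/K)$ that [ClusUCB] quotes for MOSS. So in this regime, a tuned schedule with one cluster closes the distance between the two bounds exactly when $\eta^2\log K=O(\log(T\varepsilon^2/K))$.*

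## 6 Conclusions and future work

The $\log K$ paid by elimination against the leader is a price for fixing the widths without knowing the noise level. Random clustering lowers that price, and asymptotically it gains nothing once the noise is known.

Our results are asymptotic, with error terms that decay slowly, and we have run no simulations. The lower bounds concern preset widths and do not apply to rules that adapt their widths to the data. Theorem 3 assumes tuning to the gap. We leave open the exact constants for $\eta>1/3$, and for $\log(1/\delta)$ of order $\log\ell$ or larger.

## References

[ClusUCB] *Improved Regret Bounds with Clustered UCB.* Manuscript.

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, 2017.

S. Assadi and C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *STOC*, 2020.

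P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

P. Frazier. A fully sequential elimination procedure for indifference-zone ranking and selection with tight bounds on probability of correct selection. *Operations Research*, 62(4), 2014.

A. Hassidim, R. Kupfer, and Y. Singer. An optimal elimination algorithm for learning a best arm. *arXiv:2006.11647*, 2020.

S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics*, 9, 1959.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

S.-H. Kim and B. Nelson. A fully sequential procedure for indifference-zone selection in simulation. *ACM TOMACS*, 11(3), 2001.

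K. Lan, R. Simon, and M. Halperin. Stochastically curtailed tests in long-term clinical trials. *Sequential Analysis*, 1(3), 1982.

T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 19, 2018.

M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

Z. Li, W. Fan, and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. *arXiv:2303.02951*, 2023.

E. Paulson. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics*, 35, 1964.

Y. Zhong and L. J. Hong. Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Operations Research*, 70(1), 2022.

# Appendix

## A Appendix A

We prove Proposition 1. Write $n^*=n^*(K)$. Since $\log(1/\beta)=D+8\log\Lambda=o(\Lambda)$ and $D\ge\log2$, for large $K$ we have

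$$A=\sqrt{2\Lambda}+o(\sqrt D),\qquad B=o(\sqrt\Lambda),\qquad \bar n\sim2\Lambda/\varepsilon^2,\qquad M\le3\Lambda^2,$$

$$\varepsilon'\le\varepsilon,\qquad \varepsilon'\sim\varepsilon,\qquad \kappa\le(\tfrac12+o(1))\varepsilon,\qquad n^*\le(\tfrac19+o(1))\bar n.$$

We let the last survivor be pulled up to time $\bar n$, which only adds pulls.

The first lemma says that the arm which would lead at time $t$ without any elimination is unlikely to trail by much before $t$. Protecting the full-sample decision in this way is the idea of stochastic curtailment (Lan et al. (1982)).

**Lemma 1.** *Let $t\le\bar n$ be a round time, and let $J_t$ maximize $\hat r_j(t)$ over all $K$ arms. Let $\kappa'>0$. Except with probability $(2M+1)\beta+e^{-2c\kappa'}$, every round time $n\le t$ satisfies*

$$\max_j\hat r_j(n)-\hat r_{J_t}(n)\le\frac A{\sqrt n}-\frac{A-B}{\sqrt t}+\kappa'+\frac cn .$$

*Proof.* Choose $v$ so that the numbers $z_j=(v-r_j)\sqrt t/\sigma_j$ satisfy $\sum_j\bar\Phi(z_j)=\beta$. For $n\le t$, put $\theta=\sqrt{n/t}$. Then

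$$\mathbb P\Big\{\hat r_j(n)>v+\frac A{\sqrt n}-\frac A{\sqrt t}\Big\}=\bar\Phi\Big(\theta z_j+(1-\theta)\frac A{\sigma_j}\Big)\le\bar\Phi(z_j)+\bar\Phi(A),$$

because the argument is at least $\min(z_j,A)$. The sum over $j$ is at most $2\beta$. Hence, except with probability $2M\beta$,

$$\max_j\hat r_j(n)\le v+A/\sqrt n-A/\sqrt t\quad\text{at all round times }n\le t. \tag{1}$$

Next, $F=\max_j\hat r_j(t)$ is a $t^{-1/2}$-Lipschitz function of independent standard normals. By Gaussian concentration (Ledoux (2001)), a deviation of more than $y$ from its median in a given direction has probability at most $\frac12e^{-ty^2/2}$. By independence, $\mathbb P\{F>v\}\ge1-e^{-\beta}\ge\beta/2$. So the median is at least $v-B/(2\sqrt t)$. Applying concentration once more, except with probability $\beta/2$,

$$\hat r_{J_t}(t)\ge v-B/\sqrt t. \tag{2}$$

Finally, the process $n(\hat r_j(n)-\hat r_j(t))$ is $\sigma_j$ times a Brownian bridge on $[0,t]$, observed at integer times. These bridges are independent of all the $\hat r_j(t)$, and hence of $J_t$. A standard bridge crosses the line $-c-\kappa'n$ with probability $e^{-2c(c+\kappa't)/t}$. Since $\sigma_j\le1$, except with probability $e^{-2c\kappa'}$,

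$$\hat r_{J_t}(n)\ge\hat r_{J_t}(t)-\kappa'-c/n\quad\text{for all }n\le t. \tag{3}$$

Combining (1), (2) and (3) proves the lemma. □

Take $\kappa'=\kappa_t:=(A-B)/\sqrt t-\varepsilon'+\kappa$, which is at least $\kappa$. The bound in Lemma 1 then equals the width of Taper in every round before $t$. Therefore

$$\mathbb P\{J_t\text{ is deleted before time }t\}\le(2M+1)\beta+e^{-2c\kappa_t}. \tag{4}$$

### A.1 Safety

At $t=\bar n$ we have $2c\kappa_t=2c\kappa=D+1/\Lambda$. If $J=J_{\bar n}$ survives to round $M$, it is returned.

Except with probability $2\beta$, every arm has $\hat r_j(\bar n)<r_j+A/\sqrt{\bar n}$ and the estimate of $a^*$ exceeds $r^*-B/\sqrt{\bar n}$. In that case $r_J>r^*-(A+B)/\sqrt{\bar n}\ge r^*-\varepsilon$. The error probability is therefore at most

$$(2M+3)\beta+\delta e^{-1/\Lambda}\le\delta\big(7\Lambda^{-6}+e^{-1/\Lambda}\big)\le\delta$$

for large $K$.

### A.2 The surviving leader is high

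Let $t_1$ be the largest round time not exceeding $\min(\bar n/4,\sqrt\Lambda\,n^*)$. For large $K$, we have $t_1\ge2n^*$ and $\varepsilon^2t_1\ge\sqrt\Lambda$.

For $t\le t_1$ we have $\kappa_t\ge(A-B)/(2\sqrt t)$. Also $A-B\ge\sqrt\Lambda$ and $c\ge\sqrt{Dn^*/2}$. Hence $2c\kappa_t\ge\Lambda^{1/4}/2$.

Let $U$ consist of the $\lceil K/\Lambda^2\rceil$ arms with the largest means, and let $r_U$ be the smallest mean in $U$. Put $q=\sqrt{2\Lambda}-\Lambda^{-1/4}$. Then

$$|U|\,\bar\Phi(q)\ge\exp\big(\sqrt2\,\Lambda^{1/4}-O(\log\Lambda)\big)\ge\Lambda .$$

So at a given time $t$, except with probability $e^{-\Lambda}$, some arm of $U$ has estimate at least $r_U+(1-\eta)q/\sqrt t$. The same is then true of $J_t$.

Let $\mathcal E$ be the event that, at every round time $t\le t_1$, some *surviving* arm has estimate at least $r_U+(1-\eta)q/\sqrt t$. By (4),

$$\mathbb P(\mathcal E^c)\le M\big((2M+1)\beta+e^{-\Lambda^{1/4}/2}+e^{-\Lambda}\big)=O(\Lambda^{-4}).$$

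### A.3 Number of pulls

Fix $i\notin U$, and define

$$Z(n)=n(\hat r_i(n)-r_i),\qquad u=A-(1-\eta)q,\qquad f(n)=(\varepsilon'-\kappa)n-c-u\sqrt n .$$

Let $\tau$ be the first multiple of $s$ with $Z(\tau)<f(\tau)$. On $\mathcal E\cap\{\tau\le t_1\}$, arm $i$ is deleted by time $\tau$, because $r_i\le r_U$.

We have $u\ge0$ and $u=\eta\sqrt{2\Lambda}+o(\sqrt D)$. Put $\mu=c/n^*+u/\sqrt{n^*}$. By the definition of $n^*$,

$$\kappa+\mu=\frac{\sqrt{2(D+1/\Lambda)}+u}{\sqrt{n^*}}\sim\varepsilon .$$

Hence $\mu\sim\varepsilon'-\kappa$ and $\mu\ge(\frac12-o(1))\varepsilon$. For real $n\ge n^*$ we have $c+u\sqrt n\le\mu\sqrt{n^*n}\le\mu(n^*+n)/2$. This gives

$$f(n)\ge\frac\mu2\big((1-o(1))n-n^*\big)\qquad\text{for } n\ge n^*. \tag{5}$$

In particular $f(t_1)\ge\varepsilon t_1/9$, and so

$$\mathbb P\{\tau>t_1\}\le\mathbb P\{Z(t_1)\ge f(t_1)\}\le e^{-\sqrt\Lambda/162}.$$

We next bound the overshoot at $\tau$. In one round, $f$ increases by at most $\varepsilon s$. A centered normal $\xi$ with variance at most $s$ satisfies $\mathbb E[\xi-y\mid\xi>y]\le\sqrt s+\max(-y,0)$. So, given the past and given that $\tau$ occurs in the current round, the expectation of $f(\tau)-Z(\tau)$ is at most $b=\sqrt s+\varepsilon s$.

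Before $\tau$ we have $f\le Z$, and $\mathbb E Z(\tau\wedge t_1)=0$ by optional stopping. Thus $\mathbb Ef(\tau\wedge t_1)\le b$. Since $f$ is convex, $f(\mathbb E[\tau\wedge t_1])\le b$. Either $\mathbb E[\tau\wedge t_1]\le n^*$ or (5) applies, and in both cases

$$\mathbb E[\tau\wedge t_1]\le(1+o(1))(n^*+2b/\mu)=(1+o(1))n^*+O(1/\varepsilon).$$

The last step uses $b=O(1+1/(\varepsilon\sqrt\Lambda))$.

The events $\mathcal E^c$ and $\{\tau>t_1\}$ add $O(\bar n\Lambda^{-4})=o(n^*)$ expected pulls of arm $i$. The arms of $U$ use at most $|U|\bar n=o(Kn^*)$ pulls. All these estimates are uniform over instances, and summing over the arms proves Proposition 1. □

## B Appendix B

We prove Proposition 2. The difficulty is that only surviving arms can delete others, and the set of survivors depends on the whole schedule. The next lemma removes this difficulty at the price of a factor 2. It uses the path-switching device of Karlin and McGregor (1959).

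**Lemma 2.** *Suppose that all arms have the same variance. Fix the partition, a cluster $C$ and an arm $i\in C$. Then*

$$\mathbb P\Big\{\exists m:\ \max_{j\in C}\hat r_j(n_m)-\hat r_i(n_m)>w_m\Big\}\le2\,\mathbb P\{i\text{ is deleted}\},$$

*where the maximum includes deleted arms.*

*Proof.* By monotone convergence, it suffices to treat the event $E$ in which $m$ is restricted to $m\le m_0$. We may write $\hat r_j(n)=X_j(1/n)$, where the $X_j$ are independent driftless Brownian motions with the common variance, started at $r_j$. Indeed, the means and covariances agree.

On $E$, let $m\le m_0$ be the *largest* index at which the inequality holds, and let $j$ be the maximizer there. Then $\nu=1/n_m$, taken to be $\infty$ off $E$, is a stopping time for $X$, and $j$ is known at time $\nu$. Let $\zeta$ be the first time after $\nu$ at which $X_i=X_j$. Form $X'$ by exchanging coordinates $i$ and $j$ after $\zeta$. By the strong Markov property, $X'$ has the same law as $X$.

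Suppose that $E$ holds and that $i$ is not deleted in the run on $X$. Then $j$ was deleted in some round $m'<m$. Its cluster-mate $i$ survived that round, so $j$ was removed by arm elimination and $X_j(1/n_{m'})<X_i(1/n_{m'})$. By continuity, $\zeta<1/n_{m'}$.

Rounds $1,\dots,m'$ read the paths only at times at least $1/n_{m'}$. In these rounds, the run on $X'$ is therefore the run on $X$ with $i$ and $j$ exchanged, and it deletes $i$. So on $E$, at least one of two identically distributed runs deletes $i$. □

Put $\lambda=\log\ell$, $n_+=(1-\gamma)^2n^*(\ell)$ and $\delta_1=D\delta$. Then $\lambda\to\infty$, $\delta_1\to0$ and $\log(1/\delta_1)\sim D$.

Condition on the partition. On $\mathrm{Crit}(\sigma)$ with $a^*=i$, the probability of deleting $a^*$ depends only on the size of the cluster of $i$. Its average over $i$ is at most $\delta$, because the partition is uniform. Call $i$ *typical* if this probability is at most $\delta_1$ for both $\sigma=1$ and $\sigma=1-\eta$. Typical arms form whole clusters. By Markov's inequality, they are all but a fraction $2/D$ of the arms.

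We also need the following fact.

**(F)** *Let $|S|\ge\ell$ and $\sigma\in\{1,1-\eta\}$. Mix $\mathrm{Crit}(\sigma)$ over a uniform position of $a^*$ in $S$. On the first $n=\lfloor n_+\rfloor$ rewards of all arms, the total variation distance between this mixture and $\mathrm{Null}(\sigma)$ tends to 0.*

Under the null, the likelihood ratios for different positions are independent, with mean 1 and second moment $e^{\varepsilon^2n/\sigma^2}$. So the $\chi^2$ divergence is $(e^{\varepsilon^2n/\sigma^2}-1)/|S|$. Since $\eta\le1/3$ and $D=o(\lambda)$, we have $\varepsilon^2n/\sigma^2\le(\frac12+o(1))\lambda$. This proves (F).

We now show that, for a suitable $\sigma$, each typical arm $i$ survives all rounds with $n_m\le n_+$ on $\mathrm{Null}(\sigma)$ with probability $1-o(1)$.

### B.1 Case a: $\eta\sqrt\lambda<\gamma\sqrt D$

Take $\sigma=1$. Here $\varepsilon\sqrt{n_+}\le(1-\gamma^2)\sqrt{2D}$. Deletion of $i$ in these rounds has probability at most $\delta_1$ when $a^*=i$. By the Neyman–Pearson lemma, its probability under the null is at most

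$$\bar\Phi\big(\bar\Phi^{-1}(\delta_1)-\varepsilon\sqrt{n_+}\big).$$

This tends to 0, because $\bar\Phi^{-1}(\delta_1)\sim\sqrt{2D}$.

### B.2 Case b: $\eta\sqrt\lambda\ge\gamma\sqrt D$

Take $\sigma=1-\eta$, and let $C$ be the cluster of $i$. Let the $g_j(n)$ be running averages of independent standard normals, and put

$$G(n)=\max_{j\in C\setminus\{i\}}g_j(n)-g_i(n).$$

The largest lead of a cluster-mate over $i$ is distributed as $G-\varepsilon$ on $\mathrm{Crit}(1)$ with $a^*=i$. On $\mathrm{Null}(\sigma)$ it is distributed as $\sigma G$. By Lemma 2,

$$\mathbb P\{G(n_m)\le w_m+\varepsilon\text{ for all }m\}\ge1-2\delta_1. \tag{6}$$

Put $H=\sqrt{2\lambda}-1+\bar\Phi^{-1}(5\delta_1)=\sqrt{2\lambda}+(1-o(1))\sqrt{2D}$. For large $\ell$, the maximum of $\ell-1$ standard normals exceeds $\sqrt{2\lambda}-1$ with probability at least $1/2$. So $\mathbb P\{\sqrt n\,G(n)>H\}\ge5\delta_1/2$ for each $n$. Comparing with (6) gives

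$$w_m+\varepsilon\ge H/\sqrt{n_m}\quad\text{for every }m. \tag{7}$$

Put $n_-=2\eta^2\lambda/\varepsilon^2$. Arm $i$ can be deleted in three ways.

**Case b1: arm elimination with $n_m\le n_-$.** By (7) and $H\ge\sqrt{2\lambda}$, we have $\eta(w_m+\varepsilon)\ge\varepsilon$. Equivalently, $\sigma(w_m+\varepsilon)\le w_m$. So on the event in (6), $\sigma G(n_m)\le w_m$ in all these rounds.

**Case b2: arm elimination with $n_-<n_m\le n_+$.** By (7), for large $K$,

$$\sqrt{n_m}\,w_m\ge H-\varepsilon\sqrt{n_+}\ge\sigma\sqrt{2\lambda}+(\gamma-o(1))\sqrt{2D}\ge\sigma\sqrt{2\lambda}+1+\gamma\sqrt D. \tag{8}$$

The maximal inequality for Gaussian sums gives, for $L\ge1$ and $y>0$,

$$\mathbb P\Big\{\max_{t\le n\le Lt}\sqrt n\,g_j(n)>y\Big\}\le e^{-y^2/(2L)} .$$

Note that $n_+/n_-\le(1+1/\gamma)^2$. First apply the inequality to $-g_i$, with $L=(1+1/\gamma)^2$ and $y=\gamma\sqrt D$. The failure probability tends to 0.

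Next, cover $[n_-,n_+]$ by $O(\lambda)$ intervals of ratio $L=1+1/\lambda$. Apply the inequality on each interval to the at most $\ell$ cluster-mates, with $y=\sqrt{2\lambda}+1$. The total failure probability is $O(\lambda e^{-\sqrt{2\lambda}})$.

So with probability $1-o(1)$, we have $\sqrt n\,G(n)\le\sqrt{2\lambda}+1+\gamma\sqrt D$ throughout $[n_-,n_+]$. By (8), $\sigma G(n_m)\le w_m$ in these rounds too.

**Case b3: cluster elimination with $n_m\le n_+$.** Wherever $a^*$ is placed in $C$, the probability that $C$ is deleted on $\mathrm{Crit}(\sigma)$ is at most $\delta_1$. By (F) with $S=C$, the probability under the null that $C$ is deleted in these rounds tends to 0.

### B.3 Conclusion

In both cases, the expected number of arms deleted in rounds with $n_m\le n_+$ on $\mathrm{Null}(\sigma)$ is $o(K)$. By Markov's inequality, at least $(1-\gamma)K$ arms survive with probability tending to 1.

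By (F) with $S$ the set of all arms, the same holds on $\mathrm{Crit}(\sigma)$ with $a^*$ placed uniformly. Since the partition is uniform, it also holds for any fixed position of $a^*$. □

## C Appendix C

We prove Proposition 3. Put $R=\log\Lambda$ and $n_0=\eta^2\Lambda/(8R^2)$. If $n_0<1$, the claim holds because every arm is pulled. So assume $n_0\ge1$, which implies $\eta^2\Lambda\to\infty$. Fix a safe schedule and condition on the partition.

Run arm elimination in each cluster as if no cluster were ever deleted. Let $Y_C(n)$ be the largest value of $n\hat r_j(n)$ among the arms of $C$ that pass all rounds before time $n$. Cluster elimination compares the numbers $Y_C(n_m)$ with the width $n_mw'_m$.

The arm attaining $Y_C(n-1)$ is still present at time $n$; for $n=1$ take any fixed arm. Call its $n$-th reward $\xi_{C,n}$. Then

$$Y_C(n)\ge\xi_{C,1}+\dots+\xi_{C,n}. \tag{9}$$

In clusters whose arms are all $\mathcal N(0,\sigma^2)$, the $\xi_{C,n}$ are independent $\mathcal N(0,\sigma^2)$ variables. Also, when all arms have standard deviation $\sigma$, a union bound shows that except with probability $\Lambda e^{-\sqrt{2\Lambda}}$,

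$$n(\hat r_j(n)-r_j)\le\sigma\sqrt{2\Lambda n}+n\quad\text{for all }j\text{ and all }n\le n_0. \tag{10}$$

### C.1 The cluster widths are large

We claim that, for large $K$,

$$n_mw'_m\ge\sqrt{2\Lambda n_m}-Rn_m\quad\text{whenever }n_m\le n_0. \tag{11}$$

Suppose that $n=n_m$ is the first violation, and consider $\mathrm{Crit}(1)$. Put $\theta=\sqrt{2\Lambda/n}-R/2$. Since $n\le n_0$, we have $\theta\ge R+2$.

Call a cluster without $a^*$ a *witness* if $\xi_{C,1},\dots,\xi_{C,n}\ge\theta$. Each such cluster is a witness independently, with probability

$$\bar\Phi(\theta)^n\ge e^{-n(\theta+2)^2/2}\ge e^{-(\sqrt{2\Lambda}-1)^2/2}\ge e^{\sqrt{2\Lambda}-1}/K .$$

Since $p\ge K/(\Lambda+1)$, a witness exists with probability $1-o(1)$.

At an earlier round time $n'$, (10) bounds every $Y_C(n')$ by $\sqrt{2\Lambda n'}+2n'$. By (11), a cluster can then be deleted only if $Y_C(n')<(R+2)n'$. So by (9), the witness reaches round $m$, with $Y_C(n)\ge\sqrt{2\Lambda n}-Rn/2$.

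Since (11) fails at $n$, the cluster of $a^*$ survives round $m$ only if one of its arms has $\hat r_j(n)>R/2$. This has probability at most $(\Lambda+1)e^{-(R/2-1)^2/2}$, which tends to 0. Thus $a^*$ is deleted with probability $1-o(1)$, contradicting safety. This proves (11).

### C.2 The clusters survive

Consider $\mathrm{Null}(1-\eta)$. Given (10) and (11), a cluster is deleted at a time $n\le n_0$ only if

$$Y_C(n)<-\eta\sqrt{2\Lambda n}+(R+1)n\le-\eta\sqrt{\Lambda n/2}.$$

By (9), this happens for some $n\le n_0$ with probability at most $n_0e^{-\eta^2\Lambda/4}$, which tends to 0.

So with probability $1-o(1)$, there are $(1-o(1))p$ clusters that survive all rounds with $n_m\le n_0$. Each of them has an arm that is pulled more than $n_0$ times. □

## D Appendix D

We first record a standard change-of-measure bound.

**Lemma 3.** *$N_{\rm all}\ge(1-o(1))\,2KD/\varepsilon^2$.*

*Proof.* Lemma 1 of Kaufmann et al. (2016) applies to an algorithm that stops almost surely, two instances $\nu,\nu'$, and an event $E$ determined when it stops. It states that

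$$\sum_j\mathbb E_\nu[\text{pulls of }j]\;\mathrm{KL}(\nu_j,\nu'_j)\ge\mathrm{kl}(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)),$$

where $\mathrm{kl}$ is the binary relative entropy.

Take a safe algorithm with finite cost. Let $\nu=\mathrm{Null}(1)$, let $\nu'=\mathrm{Crit}(1)$ with $a^*=i$, and let $E$ be the event that $i$ is returned. Sum over $i$ and use the joint convexity of $\mathrm{kl}$. This shows that $\varepsilon^2/2$ times the cost is at least $K\,\mathrm{kl}(1/K,1-\delta)\ge(1-o(1))KD$. □

*Proof of Corollary 1.* Under its hypotheses, $n^*(K)\sim2D/\varepsilon^2$ and $1/\varepsilon=o(n^*(K))$. Now combine Proposition 1 and Lemma 3. □

*Proof of Theorem 1.* Fix $\gamma\in(0,1)$. A safe schedule meets the hypothesis of Proposition 2, and the arms that survive there are pulled up to the next round time. So $N_p\ge(1-o(1))(1-\gamma)^3Kn^*(\ell)$.

For the upper bound, run Taper$(\ell+1,(1-\gamma)\varepsilon,\delta/2,\eta)$ inside every cluster, with $w'_m=\infty$. Proposition 1 also covers clusters of size $\ell$: add an arm and let its mean tend to $-\infty$. After round $M$, one arm remains in each cluster. With probability at least $1-\delta/2$, one of these has mean above $r^*-(1-\gamma)\varepsilon$.

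Finish with one round in which both widths are 0, at time

$$n_f=\bar n+\big\lceil8\log(4K/\delta)/(\gamma\varepsilon)^2\big\rceil .$$

Except with probability $\delta/2$, all $K$ arms satisfy $|\hat r_j(n_f)-r_j|<\gamma\varepsilon/2$. So the schedule is safe. Its cost is at most

$$(1+o(1))(1-\gamma)^{-2}Kn^*(\ell)+O(K/\varepsilon)+pn_f .$$

Since $p\le K/\Lambda$, we have $pn_f=O(K/\varepsilon^2)$. As $D\to\infty$, the last two terms are $o(Kn^*(\ell))$. Let $\gamma\to0$. □

*Proof of Theorem 2(a).* Theorem 1 gives $N_1\sim Kn^*(K)$. It also applies to $p=\lfloor Ke^{-\sqrt{D\Lambda}}\rfloor$, for which $\log\ell\sim\sqrt{D\Lambda}=o(\Lambda)$.

If $x<\infty$, then $n^*(\ell)\sim2D/\varepsilon^2$ and $n^*(K)\sim2(1+x)^2D/\varepsilon^2$. Lemma 3 shows that this $p$ is asymptotically optimal among all algorithms. If $x=\infty$, then $n^*(\ell)=o(n^*(K))$. □

*Proof of Theorem 2(b).* The stated $p$ has $\ell=\lceil\Lambda\rceil$ for large $K$, so Theorem 1 gives the upper bound. For the lower bound, fix $\gamma\in(0,1)$ and consider any $p$.

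- If $\ell\ge\Lambda^{1-\gamma}$, Proposition 2 gives $N_p\ge(1-o(1))Kn^*(\ell)\ge(1-\gamma-o(1))Kn^*(\Lambda)$.
- If $\eta\sqrt{\log\Lambda}\le\gamma\sqrt D$, Lemma 3 gives $N_p\ge(1-o(1))(1+\gamma)^{-2}Kn^*(\Lambda)$.
- Otherwise $n^*(\Lambda)=O(\eta^2\log\Lambda)$ and $p\ge K/(2\Lambda^{1-\gamma})$. Proposition 3 then gives $N_p\ge K\eta^2\Lambda^\gamma/(17\log^2\Lambda)$, which exceeds $Kn^*(\Lambda)$ for large $K$.

Let $\gamma\to0$. □

## E Appendix E

*Proof of Theorem 3.* Write $n^*=n^*(\ell)$, so that $\varepsilon^2n^*\to\infty$. The regret of a safe schedule is at most $\varepsilon$ times its cost, plus $\delta T\varepsilon=K/\varepsilon$. By Theorem 1, $R_p\le(1+o(1))K\varepsilon n^*$.

Conversely, take a schedule whose worst regret is at most $2K\varepsilon n^*$. Its rounds with $n_m\le n^*$ use at most $T/2$ pulls, so deleting $a^*$ in them costs regret at least $\varepsilon T/2$. This event therefore has probability at most $\delta'=4Kn^*/T$, which tends to 0.

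Since $\delta'=4\varepsilon^2n^*\delta$, we have

$$0\le\sqrt D-\sqrt{\log(1/\delta')}\le\sqrt{\log(4\varepsilon^2n^*)}=o(\varepsilon\sqrt{n^*}).$$

So replacing $\delta$ by $\delta'$ changes $n^*$ to some $n'\le n^*$ with $n'\sim n^*$.

Set the widths of all rounds with $n_m>n^*$ to $\infty$, and apply Proposition 2 with $\delta'$. The earlier rounds are unchanged, so its conclusion holds for the original schedule. On one of the two critical instances, with probability $1-o(1)$, at least $(1-\gamma)K$ arms are each pulled at least $\lfloor(1-\gamma)^2n'\rfloor$ times. Pulls are made in rotation, so this happens before the horizon. The regret is thus at least $(1-o(1))(1-\gamma)^3K\varepsilon n^*$. Let $\gamma\to0$. □

*Proof of Remark 2.* The larger class contains the Gaussian instances, so the lower bound persists. For the upper bound, use the schedule from the proof of Theorem 1 with $\delta/2$ in place of $\delta$. For fixed $K$, it has a bounded number of rounds, and each round becomes arbitrarily long as $\varepsilon\to0$.

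Call the list of leaders and deletions in all rounds the *history*. The number of histories is bounded in terms of $K$. Given the partition, each history corresponds to a convex set of values of the per-round reward sums. These sums are independent.

Replace the sums one at a time by normals with the same means and variances. The one-dimensional sections of a convex set are intervals. So by the Berry–Esseen theorem, each replacement changes the probability of a history by an amount that tends to 0 with $\varepsilon$, uniformly over the class.

The history determines both the output and the number of pulls. That number is at most $1/\varepsilon^2$ times a function of $K$, and $\delta\ge1/K$ for large $K$. Hence safety and the cost bound carry over once $\varepsilon$ is small enough in terms of $K$. □

## F Appendix F

The table lists expected pulls divided by $K/\varepsilon^2$, with $D=\log(1/\delta)$. The last four rows hold up to a factor $1+o(1)$, under the hypotheses of the results cited.

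| Algorithm | Normalized cost |
|---|---|
| Classical elimination against the leader | order at least $D+\log K$ in the known bounds |
| Median Elimination | $O(D)$ |
| Hassidim et al. (2020), small $\delta\ge1/K$ | approaches $2D$ |
| One cluster, known noise (Corollary 1) | $2D$, optimal among all algorithms |
| One cluster, best schedule (Theorem 1) | $2(\sqrt D+\eta\sqrt{\log K})^2$ |
| Clusters of size $\ell\ge\log K$, best schedule (Theorem 1) | $2(\sqrt D+\eta\sqrt{\log\ell})^2$ |
| Best number of clusters (Theorem 2(b)) | $2(\sqrt D+\eta\sqrt{\log\log K})^2$ |
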